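# Computing a Nearest Gcd in Time Nearly Linear in the Degree, without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two complex polynomials of degree at most $d\ge2$ and of joint norm at most 1, for the Euclidean norm in the monomial basis. Suppose that their distance $\delta$ to the pairs with a common root, possibly at infinity, is positive. We give a deterministic bisection method that finds such a pair within distance $(1+\varepsilon)\delta$ in $\tilde O(d\log(2d/\delta)\log^2(1/\varepsilon))$ bit operations.

The minima of the underlying rational function may be degenerate or may fill a curve, and no condition number other than $1/\delta$ enters the bound. For fixed $\varepsilon$, the cost matches a lower bound for estimating $\delta$, up to logarithmic factors.

## 1 Introduction

### 1.1 The minimization problem

Let $\mathbf C_d[z]$ be the space of polynomials of degree at most $d$, and let $\|f\|$ be the Euclidean norm of the coefficients of $f$ in the monomial basis. Given $f,g\in\mathbf C_d[z]$, the nearest gcd problem asks for a pair attaining

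$$\delta^2=\min_{\operatorname{Res}_{d,d}(\hat f,\hat g)=0}\ \|f-\hat f\|^2+\|g-\hat g\|^2. \tag{1}$$

The constraint says that $\hat f,\hat g\in\mathbf C_d[z]$ have a common root in $\mathbf C\cup\{\infty\}$.

Put $P=(f,g)$ and $e(z)=(1,z,\dots,z^d)$, and write $|\cdot|$ for the Euclidean length of a vector. Karmarkar and Lakshman [12] showed that

$$\delta^2=\mu:=\min_{z\in\mathbf C\cup\{\infty\}}F(z),\qquad F(z)=\frac{|P(z)|^2}{|e(z)|^2}. \tag{2}$$

Here $F(z)$ is the squared distance to the closest pair vanishing at $z$, which is given by

$$\hat f(X)=f(X)-\frac{f(z)}{|e(z)|^2}\sum_{k=0}^d\bar z^kX^k \tag{3}$$

and the same formula for $g$. Reversing the coefficients of $f$ and $g$ turns $F(z)$ into $F(1/z)$. It therefore suffices to search the unit disc twice.

Chèze, Yakoubsohn, Galligo and Mourrain [6, Theorem 1.1] analysed a certified bisection method for (2). They assume that all global minima are regular zeros of the gradient system. When (1) has a unique solution, their bound on the number of exclusion tests is

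$$O\big(NK^2d^3(\mathcal C\log^3d+\log K)\big).$$

Here $\mathcal C$ is a condition number. The parameters $N$ and $K$ measure the number and the size of the components in which tubes around the two gradient curves meet.

We remove both hypotheses and all three parameters, lower the exponent of $d$ from 3 to 1, and bound the full bit cost.

### 1.2 Approach and main result

The method has three parts. Schottky's theorem confines the global minima to $O(d)$ squares on which $P$ is almost constant. These squares are then bisected, with tests applied to the univariate Wronskian

$$W=fg'-f'g.$$

Finally, we prove that in a square where $W$ is almost constant, a global minimum is degenerate of order at most four, with uniform bounds. This property replaces the regularity hypothesis and reduces the remaining work to a problem in one variable.

Our notation is as follows.

1. $A_F$ is the set of global minimizers of $F$, and $B(z,r)$ is a closed disc.
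2. A dyadic square $S$ is closed, with centre $c$ and side $s$.
3. $\ell(z)=1/d+\max(0,1-|z|)$ and $\Omega=B(0,1+1/d)$.
4. For $h=\sum h_kt^k$ we put $\|h\|_r=\sum|h_k|r^k$ and $\bar h=\sum\bar h_kt^k$.
5. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants, and $C$ is a large absolute constant. The symbol $\tilde O$ also hides powers of the logarithm of its argument. Logarithms in complexity bounds are in base 2.

Reading $m$ bits of an input coefficient costs $\tilde O(m)$.

**Theorem 1.1** *Let $d\ge2$, and let $f,g\in\mathbf C_d[z]$ satisfy $\|f\|^2+\|g\|^2\le1$ and $\delta>0$. Let $0<\varepsilon\le1/2$ and put $\lambda=\log(2d/\delta)$. Algorithm 2.1 is deterministic, is not given $\delta$, and has the following properties.*

1. *It returns a point $z\in\mathbf C\cup\{\infty\}$ with $F(z)\le(1+\varepsilon)\delta^2$, and a pair with exact common root $z$ whose squared distance to $(f,g)$ is at most $(1+\varepsilon)\delta^2$.*
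2. *Its bisection ends after $O(\lambda)$ steps and $O(d\lambda\log^2d)$ tests, however small $\varepsilon$ is.*
3. *It uses $\tilde O\big(d\lambda\log^2(1/\varepsilon)\big)$ bit operations in all.*

**Remarks.**

1. If $\varepsilon\ge d^{-O(1)}$, the cost is $\tilde O(d\lambda)$. Section 4 shows that for $\lambda\ge C\log d$, a deterministic algorithm may have to read $\gtrsim d\lambda$ input digits just to estimate $\delta$ within a factor 2.
2. Suppose that $f,g$ are obtained by scaling integer polynomials with $\tau$-bit coefficients and nonzero resultant. The smallest singular value of the Sylvester matrix gives $\lambda=O(d(\tau+\log d))$. The worst-case cost is then $\tilde O(d^2\tau\log^2(1/\varepsilon))$.
3. In the regular setting of [6], with $\infty\notin A_F$, their approximate global minima form a neighbourhood of $A_F$. Outside it, $F\ge(1+\Delta)\mu$ for some $\Delta>0$. For $\varepsilon<\Delta$ our output lies in this neighbourhood, so Newton's method converges quadratically from it.
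4. The absolute constants are large, and no implementation is claimed. We do not know whether the exponent 2 of $\log(1/\varepsilon)$ can be lowered.

### 1.3 Other approaches in the literature

#### 1.3.1 Sylvester matrices and root finding

Singular values of Sylvester and subresultant matrices [8, 9], and matchings of approximate roots [18], are used to find a gcd within a given tolerance. They do not in general solve (1) to a prescribed relative accuracy.

#### 1.3.2 Local optimization

Variable projection [20], gradient flows [11] and Newton-type methods [10] are fast in practice; see the recent survey [17]. They do not guarantee a global minimum.

#### 1.3.3 Global optimization

The elimination method of [12] and the semidefinite relaxation of [16] are both estimated in [6] to cost about $d^6$ operations. The journal version [7] of [6] still assumes simple critical points, and its bound involves a condition number.

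For integer input with finitely many critical points, one can solve the gradient system exactly. This takes $\tilde O(d^6+d^5\tau)$ bit operations [2, 13], or slightly more than $d^4+d^3\tau$ with a Monte Carlo algorithm [14]. Exact methods remain preferable at extremely high precision. We know of no earlier global method for (1) whose cost is nearly linear in $d$.

#### 1.3.4 Sources of the techniques

We rely on Moroz's multipoint evaluation and hyperbolic covering [15], and on Pan's approximate factorization [19]. Our tests are Taylor tests of the kind used in [6]. Bounding the size of a subdivision by an integral is the idea of continuous amortization [3]. The normal form in Section 3.2 is Calabi's diastasis, and the rank argument there is a quantitative instance of his rigidity principle [4].

## 2 The bisection method

### 2.1 Principles

We use two known algorithms.

**Proposition 2.1** (Moroz [15, Theorem 2]) *Let $\deg h\le n$ and $\|h\|_1\le2^m$. The values of $h$ at $N$ points of the unit disc can be computed within $2^{-m}$ in $\tilde O((n+N)m)$ bit operations.*

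By rescaling, the same bound holds for points with $|z|^n\le2^{O(m)}$.

**Proposition 2.2** (Pan [19, Theorem 2.1.1]) *Let $\deg h\le n\le m$ and $\|h\|_1\le2^m$. In $\tilde O(nm)$ bit operations one can compute the roots of a nonzero polynomial $\tilde h$ of degree at most $n$ with $\|h-\tilde h\|_1\le2^{-m}$. These roots are dyadic and have $\tilde O(m)$ bits.*

Pan assumes that the roots lie in the unit disc. To reduce to that case, round $h$ to a nonzero polynomial and find by FFT a point $x_0$ of the unit circle with $|h(x_0)|\ge\|h\|/2$. No root lies within $1/(Cn^2)$ of $x_0$. Then substitute $x=x_0+1/(Cn^2y)$, which loses $O(n\log n)$ bits.

We also use *sampling*. Let $h$ be holomorphic and bounded by $2^m$ on $B(0,2)$, so that $|h_k|\le2^{m-k}$. Take $O(m)$ values of $h$ at roots of unity, each to $O(m)$ bits. An FFT then gives, in $\tilde O(m^2)$ bit operations, a polynomial of degree $O(m)$ within $2^{-m}$ of $h$ in the norm $\|\cdot\|_1$.

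Schottky's theorem will be needed in the following form. A holomorphic function on a disc that omits 0 and 1 is bounded on the disc of half the radius, in terms only of a bound for its value at the centre.

The next lemma shows that $\ell$ is the natural length scale for the denominator of $F$.

**Lemma 2.3** *Let $z\in\Omega$ and $\ell=\ell(z)$.*

1. *$|e(\zeta)|^2\asymp1/\ell$ for $\zeta\in B(z,\ell/2)$.*
2. *Let $|z|\le1$ and $v_i=\ell^ie^{(i)}(z)/(i!\,|e(z)|)$. For $i=1,2$, the distance from $v_i$ to the span of $v_0,\dots,v_{i-1}$ is $\gtrsim1$.*

*Proof.* 1. We have $1-3\ell/2\le|\zeta|\le1-\ell/2+2/d$. Hence $|\zeta|^{2k}\lesssim\exp(-k\ell)$ for $k\le d$, and $|\zeta|^{2k}\ge1/2$ for $k\le1/(6\ell)\le d$. Sum over $k$.

2. By rotation, assume $0\le z\le1$. Let $\nu=\max(1,\lfloor1/(3\ell)\rfloor)$. Then $\nu\asymp1/\ell$, $3\nu-1\le d$ and $z^{\nu-1}\ge2/3$. The polynomial

$$T_i(X)=(X^\nu-z^\nu)^i\,(1+X+\dots+X^{\nu-1})/\nu$$

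lies in $\mathbf C_d[X]$ and has norm $\lesssim\sqrt\ell$. It vanishes to order $i$ at $z$, and $\ell^iT_i^{(i)}(z)\gtrsim1$. Its coefficients thus define a linear form of norm $\lesssim\sqrt\ell$ that vanishes on $v_0,\dots,v_{i-1}$ and is $\gtrsim\sqrt\ell$ on $v_i$. □

Since $\delta|e|\le|P|\le|e|$ everywhere, part 1 gives

$$z\in\Omega,\ F(z)\le8\mu\quad\Longrightarrow\quad\delta\le|P(z)|\lesssim|P(\zeta)|\lesssim\sqrt d\ \text{ on }B(z,\ell(z)/2). \tag{4}$$

From now on, every construction is carried out both for $(f,g)$ and for the reversed pair. Stopping rules and comparisons of values of $F$ range over both. We describe only the first case.

### 2.2 Computation of the initial squares

**Proposition 2.4** *Fix a constant $\Gamma\ge2$. In $\tilde O(d\lambda)$ bit operations one can compute:*

- *an integer $n$ with $C\log d\le n=O(\lambda)$ and $\delta\ge2^{-3n}$;*
- *$O(d)$ dyadic squares with disjoint interiors that cover $A_F\cap B(0,1)$, each satisfying*

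$$c\in\Omega,\qquad\Gamma s\le\ell(c),\qquad|P|\le2|P(c)|\ \text{ on }B(c,\Gamma s). \tag{5}$$

We first describe the roots from which these squares are built, and prove two lemmas about them.

**Patches.** Let $h_1,\dots,h_5$ be $f$, $g$, $f+g$, $f-g$, $f+ig$. Pointwise, $|P|\asymp|h_j|+|h_k|$ whenever $j\ne k$. Let $n\ge C\log d$.

If $n\le d$, choose discs $U=B(a,\rho)$ with $|a|\le1$ and

$$\ell(a)+n/d\lesssim\rho\le2^{-15}(\ell(a)+n/d).$$

We require that they have bounded overlap and that the concentric discs $\frac12U$ cover $B(0,1)$. As in [15], centres spaced along concentric circles achieve this with $O(d/n)$ discs. We call these discs *patches*.

On $B(a,2^{14}\rho)\subset B(0,1+n/d)$ we have $|h_j|\le4^n$. The Taylor polynomial of $h_j$ of degree $n$ at $a$ therefore has error at most $2^{-11n}$ on $2U$. If $n>d$, we use the single patch $U=B(0,2)$ and the polynomials $h_j$ themselves.

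By sampling and Propositions 2.1 and 2.2, we obtain for each patch the root sets $Z_j$ of polynomials $\tilde h_j$ with

$$\deg\tilde h_j\le\min(n,d),\qquad|h_j-\tilde h_j|\le2^{-10n}\ \text{ on }2U.$$

Put $Z=\bigcup_jZ_j$. Over all patches there are $O(d)$ roots, and the cost is $\tilde O(dn)$.

**Choice of $n$.** For each patch, evaluate $|P|$ within $2^{-n}$ at the centre and at the points of $Z\cap2U$. Starting from $n=\lceil C\log d\rceil$, double $n$ until all computed values exceed $2^{1-n}$. Since $|P|\ge\delta$, this stops with $n=O(\lambda)$.

Now take a global minimizer $z^*\in\frac12U$, and let $\zeta$ be the point of $Z\cup\{a\}$ nearest to it. Then $\zeta\in U$, and $|\zeta-\alpha|\le2|z^*-\alpha|$ for every $\alpha\in Z$. Hence $|\tilde h_j(\zeta)|\le2^n|\tilde h_j(z^*)|$, and

$$2^{-n}\le|P(\zeta)|\lesssim2^n\big(\sqrt d\,\delta+2^{-10n}\big).$$

For $C$ large this proves $\delta\ge2^{-3n}$.

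Fix an absolute constant $\kappa_0\le1/2$ such that $\kappa_0\ell(z)$ is at most the radius of $U$ for all $z\in U$.

**Lemma 2.5** *Let $z\in U\cap\Omega$ with $F(z)\le8\mu$. Let $\chi$ map the open unit disc holomorphically into $B(z,\kappa_0\ell(z))$, with $\chi(0)=z$. If the image of $\chi$ meets at most one of the five sets $Z_j$, then $|P(\chi(t))|\lesssim|P(z)|$ for $|t|\le1/8$.*

*Proof.* At least four indices satisfy $|h_j(z)|\gtrsim|P(z)|$. For at least three of these, $\tilde h_j\circ\chi$ has no zero. Apply Harnack's inequality to the positive harmonic function $\log(C\sqrt d/|\tilde h_j\circ\chi|)$. For $|t|\le1/2$ it gives

$$|\tilde h_j(\chi(t))|\gtrsim\delta^3/d\ge2^{-9n}/d.$$

This exceeds the error $2^{-10n}$. So three of the exact functions, say $h_i\circ\chi$, $h_j\circ\chi$ and $h_k\circ\chi$, have no zero on $|t|\le1/2$.

Write $h_k=\alpha h_i+\beta h_j$, where $\alpha,\beta$ are nonzero and belong to a fixed finite set. The function $-(\beta h_j/\alpha h_i)\circ\chi$ omits 0 and 1 and is bounded at the origin. By Schottky's theorem, $|P\circ\chi|\asymp|h_i\circ\chi|$ on $|t|\le1/4$.

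By (4), the harmonic function $\log(C|h_i\circ\chi|/|P(z)|)$ is therefore positive on that disc. It is bounded at the origin, so Harnack's inequality bounds it on $|t|\le1/8$. □

Let $r_U(z)$ be the minimum of $\kappa_0\ell(z)$ and the second smallest of the five distances $\operatorname{dist}(z,Z_j)$. This function is 1-Lipschitz. Lemma 2.5 with $\chi$ affine gives

$$z\in U\cap\Omega,\ F(z)\le8\mu\quad\Longrightarrow\quad|P|\lesssim|P(z)|\ \text{ on }B(z,r_U(z)/8). \tag{6}$$

**Lemma 2.6** *Let $z^*\in A_F\cap U\cap\Omega$ and $r=r_U(z^*)$. Then $r>0$. Moreover, either $r\asymp\ell(z^*)$, or there are $\zeta,\zeta'\in Z$ with $|\zeta-z^*|=r$ and $|\zeta-\zeta'|\asymp r$.*

*Proof.* Two of the $\tilde h_j$ cannot both vanish at $z^*$, because $|P(z^*)|\ge2^{-3n}$. Thus $r>0$.

Let $R=\exp(8\pi)$. We may assume $(R+1)r<\kappa_0\ell(z^*)$. Then there are $j\ne k$, $\zeta\in Z_j$ and $\zeta'\in Z_k$ with $|\zeta'-z^*|\le|\zeta-z^*|=r$. If $Z$ meets the annulus $r/R\le|z-\zeta|\le Rr$, we are done.

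Otherwise $|\zeta-\zeta'|<r/R$, and Lemma 2.5 applies to

$$\chi(t)=\zeta+(z^*-\zeta)\exp(8\pi t).$$

The image of $|t|\le1/8$ contains the circle $|z-\zeta|=r$. By the maximum principle, $|P|\lesssim|P(z^*)|$ on $B(\zeta,r)$. Both $|h_j(\zeta)|$ and $|h_k(\zeta')|$ are at most $2^{-10n}$, so (4) and Cauchy's estimate give

$$|P(z^*)|\lesssim|h_j(\zeta)|+|h_k(\zeta)|\lesssim2^{-10n}+|P(z^*)|\,\frac{|\zeta-\zeta'|}r.$$

Hence $|\zeta-\zeta'|\gtrsim r$. □

*Proof of Proposition 2.4.* For each patch, compute a well-separated pair decomposition of $Z$ [5]. In $O(|Z|\log|Z|)$ operations on coordinates, this produces $O(|Z|)$ pairs $(\alpha,\beta)$ with the following property. Any two distinct points of $Z$ lie within $|\alpha-\beta|/4$ of the two members of some pair.

Let $\Gamma'$ be a constant much larger than $\Gamma$. For $z^*\in A_F\cap B(0,1)\cap\frac12U$ and $r=r_U(z^*)$, let $S^*$ be a dyadic square containing $z^*$ with $r/(8\Gamma')<s\le r/(4\Gamma')$. Its centre lies in $U\cap\Omega$. By Lemma 2.6, with constants depending on $\Gamma'$, it belongs to one of two families of dyadic squares centred in $U\cap\Omega$:

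- those with $s\asymp\ell(c)$;
- those with $s\asymp|\alpha-\beta|$ and $|c-\alpha|\lesssim s$ for one of the pairs.

List both families for all patches. The first has $O(\int_\Omega\ell^{-2})=O(d)$ members in all, and the second has $O(1)$ members per pair. We apply two filters to the list.

First, keep a square only if $\Gamma's\le\kappa_0\ell(c)$ and the concentric square of side $2\Gamma's$ meets at most one $Z_j$. Orthogonal range searching decides this with polylogarithmically many comparisons per square. The kept squares satisfy $r_U(c)\ge\Gamma's$. The square $S^*$ is kept, since it satisfies $r_U(c)\ge r-s\ge3\Gamma's$.

Second, compute each $F(c)$ within 10%, and keep the squares whose computed value is at most three times the least one. By (6) at $z^*$, Lemma 2.3 and Cauchy's estimate, $F\le2\mu$ on $S^*$. So $S^*$ is kept, and every kept square has $F(c)\le8\mu$.

Now (6) at $c$ and Cauchy's estimate give (5). Finally, sort the squares in quadtree order and keep one copy of each maximal square. All coordinates have $\tilde O(n)$ bits, so the total cost is $\tilde O(dn)$. □

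We fix $\Gamma$ to be a large absolute constant. Let $S_0$ be an initial square, with centre $c_0$ and side $s_0$. On $B(c_0,100s_0)$, the vectors $P$ and $e$ differ from their values at $c_0$ by a relative error $O(1/\Gamma)$.

### 2.3 The algorithm

For a square $S$, write $W(c+4st)=\sum w_kt^k$ and set

$$M(S)=\sum_{k\ge0}|w_k|,\qquad V(S)=\sum_{k\ge1}|w_k|.$$

**Algorithm 2.1: Nearest gcd**

**Input:** $f$, $g$ and $\varepsilon$.

⋄ Put $b=\lceil\log(1/\varepsilon)\rceil+C$. Compute $n$ and the initial squares by Proposition 2.4.

⋄ For each initial square $S_0$, choose a power of two $T_0$ within a factor 2 of
$$\max\big(2^{-7n},\ 2^{-b}|P(c_0)|^2/s_0\big).$$
Start with the list $\{S_0\}$ and repeat the following step until the list is empty. For each $S$ in the list, compute approximations $\tilde M,\tilde V$ of $M(S),V(S)$ within $T_0/100$.

- *Exclusion test.* If $\tilde M\le T_0$, record the centre of $S$ and remove $S$.
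- *Inclusion test.* Otherwise, if $\tilde V\le\tilde M/5$, apply the local solver of Proposition 3.5 to $F$ on $S$. Record its output and remove $S$.
- If both tests fail, replace $S$ by its four quarters.

⋄ Compute $F$ at the recorded points with relative error $2^{-b}$.

**Output:** the recorded point with the least computed value, and the pair (3) in factored form.

The tolerances give the following implications.

$$\begin{aligned}S\text{ excluded}&\ \Longrightarrow\ M(S)\le2T_0,\\ S\text{ included}&\ \Longrightarrow\ V(S)\le M(S)/4,\\ S\text{ split}&\ \Longrightarrow\ M(S)\ge T_0/2\ \text{ and }\ V(S)\ge M(S)/6.\end{aligned}\tag{7}$$

## 3 Complexity analysis

### 3.1 The number of tests

**Lemma 3.1** *For each $T>0$, only $O(d\log^2d)$ dyadic squares satisfy $T\le M(S)\le2T$ and $V(S)\ge M(S)/6$.*

*Proof.* For such a square, $|W|\le2T$ on $B_S=B(c,4s)$. Since $\deg W\le2d$, the Cauchy–Schwarz inequality gives

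$$\int_{B_S}|W'|^2=\pi\sum_kk|w_k|^2\gtrsim\frac{V(S)^2}{\log d}\gtrsim\frac{T^2}{\log d}. \tag{8}$$

Suppose that $S,S'$ are two such squares, that $B_S$ meets $B_{S'}$, and that $s'\le s/d$. Then $B_{S'}\subset B(c,4s(1+2/d))$, and on this disc $|W'|\lesssim dT/s$. Applying (8) to $S'$ gives $s'/s\gtrsim1/(d\sqrt{\log d})$.

So the discs $B_S$ through a given point have $O(\log d)$ different sizes, with $O(1)$ discs of each size. On the other hand, the area formula gives

$$\int_{\{|W|\le2T\}}|W'|^2\le2d\cdot\pi(2T)^2.$$

Summing (8) over the squares proves the lemma. □

### 3.2 Exclusion and inclusion tests

In this subsection, $S$ is a dyadic subsquare of an initial square $S_0$, and $z^*\in S\cap A_F\cap B(0,1)$. Let $0<\rho\le3s$, $z=z^*+\rho t$ and $\theta=\rho/\ell(z^*)$. Note that $\theta=O(1/\Gamma)$.

Choose orthonormal bases whose first vectors are parallel to $P(z^*)$ and $e(z^*)$. In these bases,

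$$P(z)=p(t)\,(1,q(t)),\qquad e(z)=p_0(t)\,(1,E(t)),$$

where $q=\sum_{k\ge1}q_kt^k$ is scalar and $E=\sum_{k\ge1}E_kt^k$ takes values in $\mathbf C^d$. For $|t|\le3s/\rho$ we have

$$|q(t)|=O(1/\Gamma),\qquad|q'(t)|=\frac{\rho|W(z)|}{|p(t)|^2}\asymp\frac{\rho|W(z)|}{|P(z^*)|^2}. \tag{9}$$

Let $a(t)$ be $\log(p/p_0)$ minus its value at 0, and put

$$\begin{aligned}H(t,t')&=\log\big(1+E(t)\cdot\bar E(t')\big),\\u(t,t')&=a(t)+\bar a(t')+\log\big(1+q(t)\bar q(t')\big)-H(t,t').\end{aligned}$$

Then $u(t,\bar t)=\log(F(z)/\mu)\ge0$. We write $u_{jk}$ and $H_{jk}$ for the coefficients of $t^jt'^k$.

By Lemma 2.3(1) and Cauchy's estimate, $|E|\le1/3$ for $|t|\le1/(C\theta)$. Dividing $e$ by the scalar series $p_0(t)/p_0(0)$ changes each Taylor coefficient by a combination of the earlier ones, so Lemma 2.3(2) applies to $E_1$ and $E_2$. We obtain

$$|H_{jk}|\lesssim(C\theta)^{j+k},\qquad|E_1|\asymp\theta,\qquad|E_2|\asymp\operatorname{dist}(E_2,\mathbf CE_1)\asymp\theta^2. \tag{10}$$

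**Lemma 3.2** *If $S$ is excluded, then $F(c)\le(1+O(4^{-b}))\mu$.*

*Proof.* The Laplacian is nonnegative at a minimum, so $u_{11}=|q_1|^2-|E_1|^2\ge0$. By (9) and (10),

$$|W(z^*)|\gtrsim|P(z^*)|^2/\ell(z^*)\gtrsim2^{-6n}.$$

Since $|W(z^*)|\le M(S)\le2T_0$, the second term in the definition of $T_0$ is the larger one. Take $\rho=3s$. Then (9) gives $|q|\lesssim2^{-b}$ on the unit disc, and therefore

$$0\le u(t,\bar t)\le2\operatorname{Re}a(t)+C4^{-b}.$$

The right side is harmonic and equals $C4^{-b}$ at 0. Harnack's inequality bounds it by $O(4^{-b})$ for $|t|\le1/3$, and this range includes the point $c$. □

For included squares we consider

$$\Phi_S(x,y)=F(c+s(x+iy))/F(c_0).$$

Treating $z$ and $\bar z$ as independent variables extends $\Phi_S$ holomorphically to the bidisc $|x|,|y|\le2$. There it equals $1+O(1/\Gamma)$.

We say that a function $\Phi$ has *type at most four* at a point $\xi$ if, for some $\sigma>0$:

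- $|\Phi-\Phi(\xi)|\lesssim\sigma$ on a complex bidisc of radius $\gtrsim1$ around $\xi$;
- some Taylor coefficient of $\Phi$ at $\xi$, of order between 1 and 4, has modulus $\gtrsim\sigma$.

The implied constants are absolute, while $\sigma$ may be arbitrarily small.

**Theorem 3.3** *If $S$ is included, then $\Phi_S$ has type at most four at the point corresponding to $z^*$.*

*Proof.* Take $\rho=\kappa s$, where $\kappa$ is a small absolute constant fixed in step (c). Until then, no implied constant depends on $\kappa$. Put

$$\sigma=\max_{1\le j,k\le2}|u_{jk}|\lesssim1.$$

*(a) A lower bound for $\sigma$.* Expanding the logarithms gives

$$u_{11}=|q_1|^2-|E_1|^2,\qquad u_{21}=q_2\bar q_1-E_2\cdot\bar E_1,$$
$$u_{22}=|q_2|^2-|E_2|^2-\tfrac12u_{11}\big(|q_1|^2+|E_1|^2\big).$$

So the Gram matrices of $(q_1,q_2)$ and $(E_1,E_2)$ differ by $O(\sigma)$. The first is singular, because $q$ is scalar. By (10), the second has entries $O(\theta^2)$ and determinant $\gtrsim\theta^6$. Hence $\theta^6\lesssim\sigma\theta^2+\sigma^2$. It follows that

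$$\theta^4\lesssim\sigma,\qquad|q_1|^4\lesssim\sigma,\qquad|q_2|^2\lesssim\sigma. \tag{11}$$

*(b) Reduction to a biharmonic function.* By (7), $|W(z^*)|\ge M(S)-2V(S)\ge M(S)/2$. Thus $|W|\le2|W(z^*)|$ on $B(z^*,3s)$, and (9) gives $|q'|\lesssim|q_1|$ for $|t|\le3/\kappa$. Write $q=q_1t+q_2t^2+v(t)$. Cauchy's estimates give

$$\|q\|_1\lesssim|q_1|,\qquad\|v\|_1\lesssim\kappa|q_1|.$$

Let $|t|,|t'|\le1/2$. By (11), $\log(1+q\bar q)=q\bar q+O(\sigma)$. By (10) and (11), the terms of $H$ of order at least 4 sum to $O(\sigma)$. The terms in $tt'$, $t^2t'$ and $tt'^2$ of $q\bar q-H$ are $O(\sigma)$ by the definition of $\sigma$. Finally, $|q_2t^2+v(t)|^2\lesssim\sigma+\|v\|_{1/2}^2$. Putting $m=\sigma+\|v\|_{1/2}^2$, we obtain

$$u(t,t')=D(t,t')+O(m),\qquad D=a(t)+\bar a(t')+\bar q_1t'v(t)+q_1t\bar v(t'). \tag{12}$$

*(c) Positivity.* Since $u(t,\bar t)\ge0$, the real function $D(t,\bar t)$ is at least $-Cm$. It has mean zero on each circle $|t|=r\le1/2$. All its Fourier coefficients on that circle are therefore $O(m)$:

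$$|a_k+\bar q_1v_{k+1}r^2|\,r^k\lesssim m\qquad(k\ge1).$$

Taking $r=1/2$ and $r=1/3$ gives $|a_k|+|q_1v_{k+1}|\lesssim3^km$. Consequently

$$\|a\|_{1/4}+|q_1|\,\|v\|_{1/4}\lesssim m. \tag{13}$$

By the Cauchy–Schwarz inequality,

$$\|v\|_{1/2}^2\le\|v\|_1\|v\|_{1/4}\lesssim\kappa|q_1|\,\|v\|_{1/4}\lesssim\kappa m.$$

Fix $\kappa$ so small that $\|v\|_{1/2}^2\le m/2$. Then $m\le2\sigma$. By (12) and (13), $|u|\lesssim\sigma$ for $|t|,|t'|\le1/4$.

*(d) Conclusion.* Let $\xi$ be the point corresponding to $z^*$. The variables $(t,t')$ are a fixed invertible linear function of $(x,y)-\xi$, and $\Phi_S=\Phi_S(\xi)\exp u$. This gives the first condition in the definition.

The coefficients of $u$ of order at most 4 are fixed polynomials, without constant term, in the coefficients of $\exp u-1$ of order at most 4. The latter are bounded, and one of the former has modulus $\sigma$. This gives the second condition. □

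### 3.3 The local solver

We first minimize polynomials of bounded degree in one of the two variables. The proof uses only the backward error in Proposition 2.2, so clusters of roots cause no loss.

**Lemma 3.4** *Let $\Psi=\sum_{j=0}^{10}\alpha_j(x)y^j$. Assume that the $\alpha_j$ are real polynomials of degree $O(b)$ with dyadic coefficients of $O(b)$ bits, and that $|\alpha_j|,|\alpha_j'|,|\alpha_j''|\le1$ on $[-1,1]$. In $\tilde O(b^2)$ bit operations one can find a point of $[-1,1]^2$ at which $\Psi$ is within $O(2^{-b})$ of its minimum on that square.*

*Proof.* Let $\Sigma$ be the set of $(\alpha,\beta)\in[-1,1]^{22}$ for which some minimizer $y$ of $\sum\alpha_jy^j$ on $[-1,1]$ satisfies $\sum\beta_jy^j=0$. This is a fixed compact semialgebraic set, defined over $\mathbf Q$.

By the finiteness theorem [1, Theorem 2.7.2],

$$\Sigma=\bigcup_i\bigcap_j\{g_{ij}\ge0\}$$

for finitely many fixed polynomials $g_{ij}$ with real algebraic coefficients. By the Łojasiewicz inequality [1, Corollary 2.6.7], there is an absolute integer $L$ with the following property. If a point of $[-1,1]^{22}$ satisfies $g_{ij}\ge-\eta$ for some $i$ and all $j$, then it lies within $O(\eta^{1/L})$ of $\Sigma$.

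The polynomials $G_{ij}(x)=g_{ij}(\alpha(x),\alpha'(x))$ have degree at most some $\nu=O(b)$. By Proposition 2.2, compute the roots of approximations $\tilde G_{ij}$ with error at most $2^{-\nu-2Lb}$. Let $X$ consist of $\pm1$ and the nearest-point projections of all these roots onto $[-1,1]$.

Put $\varphi(x)=\min_{|y|\le1}\Psi(x,y)$. Let $x^*$ minimize $\varphi$ on $[-1,1]$, and let $x_0$ be the point of $X$ nearest to $x^*$. We claim that

$$\varphi(x_0)\le\varphi(x^*)+O(2^{-b}). \tag{14}$$

We may assume $|x^*|<1$. Then $(\alpha(x^*),\alpha'(x^*))\in\Sigma$, so there is an $i$ with $G_{ij}(x^*)\ge0$ for all $j$. Let $I$ be the segment from $x^*$ to $x_0$.

Suppose that $G_{ij}(x)<0$ at some $x\in I$. Then $G_{ij}(x_1)=0$ for some $x_1$ between $x^*$ and $x$. The point $x_0$ is also a nearest point of $X$ to $x_1$. So every root $\zeta$ of $\tilde G_{ij}$ satisfies $|x-x_1|\le|x_1-\zeta|$, and hence $|x-\zeta|\le2|x_1-\zeta|$. It follows that

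$$|\tilde G_{ij}(x)|\le2^\nu|\tilde G_{ij}(x_1)|\le2^{-2Lb}.$$

Thus $G_{ij}\ge-2^{1-2Lb}$ throughout $I$, for all $j$. For each $x\in I$, the point $(\alpha(x),\alpha'(x))$ therefore lies within $O(4^{-b})$ of $\Sigma$. So there is $y\in[-1,1]$ with

$$\Psi(x,y)\le\varphi(x)+O(4^{-b}),\qquad|\partial_x\Psi(x,y)|\lesssim4^{-b}.$$

Taylor's formula now gives $\varphi(x')\le\varphi(x)+O(4^{-b})$ whenever $x'\in I$ and $|x'-x|\le2^{-b}$. Crossing $I$ in at most $2^{b+1}$ such steps proves (14).

It remains to evaluate the $\alpha_j$ at the $O(b)$ points of $X$, using Proposition 2.1. At each point we minimize a polynomial in $y$ of degree at most 10, at cost $\tilde O(b)$, and we keep the best result. □

**Proposition 3.5** *Let $\Phi$ be holomorphic and $O(1)$ on the bidisc $|x|,|y|\le2$, and real at real points. Suppose that any $N$ values of $\Phi$ can be computed to $O(b)$ bits at cost $\tilde O((b+N)b)$. In $\tilde O(b^2)$ bit operations one can find $\xi'\in[-2,2]^2$ such that*

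$$\Phi(\xi')\le\Phi(\xi)+O(2^{-b})$$

*for every $\xi\in[-1,1]^2$ at which $\Phi$ has type at most four.*

*Proof.* We produce $O(1)$ candidates and return the best one. The first candidates are the points of a fixed fine grid. They suffice if $\sigma\le2^{-b}$, so assume $\sigma>2^{-b}$.

*(a) Choice of coordinates.* A binary form of degree at most 4 is determined by its values at the vectors $(j,1)$, $0\le j\le4$. So for one such vector $w$, the series

$$\sigma^{-1}\partial_w\Phi(\xi+yw)=\sum\gamma_ky^k$$

has $\max_{k\le3}|\gamma_k|\gtrsim1$. This series is bounded on a disc of radius $\gtrsim1$.

Let $\eta$ be a small absolute constant, and consider the seven radii $\rho=\eta^3,\eta^6,\dots,\eta^{21}$. For each of the six pairs $j<k\le3$, the ratio $|\gamma_j|\rho^j/(|\gamma_k|\rho^k)$ lies in $[\eta,1/\eta]$ for at most one of these radii. So for some $\rho$, one term $|\gamma_k|\rho^k$ with $k\le3$ exceeds the other three by a factor $1/\eta$. This term is $\gtrsim\rho^3$, whereas the rest of the series is $O(\rho^4)$ on $|y|\le4\rho$.

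Let $\xi_0$ be the point nearest to $\xi$ in a grid of mesh $\rho^5$. Replace $\Phi$ by its composition with

$$(x,y)\mapsto\xi_0+\rho^4x\,(1,0)+\rho y\,w.$$

In these coordinates $\xi\in[-1,1]^2$, and

$$\partial_y\Phi(x,y)=\omega\,\big(y^k+O(\eta)\big)\qquad(|x|,|y|\le4), \tag{15}$$

where $\omega=\sigma\gamma_k\rho^{k+1}$. Once $\eta$ is fixed, $|\omega|\gtrsim2^{-b}$. Formula (15) remains true when $\omega$ is replaced by an $O(b)$-bit approximation of $\partial_y\Phi(0,1)$.

There are $O(1)$ choices of $(w,\rho,\xi_0,k)$, and we run the procedure below for each of them. A run is abandoned if it leaves its domain or exceeds its time bound. It therefore suffices to analyse a choice for which (15) holds.

*(b) A polynomial with the same minimum.* By Rouché's theorem, $\partial_y\Phi(x,\cdot)$ has exactly $k$ zeros in $|y|\le4$, all of modulus $O(\eta^{1/3})$. Let $\Pi_x(y)$ be the monic polynomial with these zeros. By Weierstrass preparation, its coefficients are holomorphic in $x$. They are real for real $x$.

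Put $\Lambda_x=((y^2-1)\Pi_x)^2$ and divide:

$$\Phi=Q\Lambda_x+\Psi_0,\qquad\deg_y\Psi_0<\deg\Lambda_x\le10.$$

Hermite's formulas for the quotient and the remainder of a function $h$ modulo $\Lambda$ are

$$\frac1{2\pi i}\oint_{|\zeta|=3}\frac{h(\zeta)\,d\zeta}{\Lambda(\zeta)(\zeta-y)},\qquad\frac1{2\pi i}\oint_{|\zeta|=3}\frac{h(\zeta)}{\Lambda(\zeta)}\,\frac{\Lambda(\zeta)-\Lambda(y)}{\zeta-y}\,d\zeta. \tag{16}$$

They show that $|Q|\le C_1$ on $[-1,1]^2$ for an absolute constant $C_1$. They also show that the coefficients of $\Psi_0$ are bounded holomorphic functions on $|x|\le2$.

Set $\Psi=\Psi_0+C_1\Lambda_x$. On $[-1,1]^2$ we have $\Psi\ge\Phi$, with equality where $\Lambda_x(y)=0$. Every minimizer of $\Phi$ on this square has $y=\pm1$ or $\partial_y\Phi=0$, so equality holds there. Hence $\Psi$ and $\Phi$ have the same minimum, and a near minimizer of $\Psi$ is a near minimizer of $\Phi$.

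*(c) Computing $\Psi(x,\cdot)$ for one complex $x$ with $|x|=1$.* Let $m=O(b)$ be the target precision. Consider a bounded holomorphic function $h$ on $|y|\le4$, and a monic divisor of degree at most 10 with roots in the unit disc. By (16), the remainder of $h$ is Lipschitz in the coefficients of the divisor.

Using Proposition 2.2, replace the divisor by one within $O(2^{-m})$ whose roots are known and $2^{-m}$-separated. Lagrange interpolation then gives the remainder within $O(2^{-m})$, from $O(1)$ values of $h$ with $O(m)$ bits each. Derivatives are obtained from difference quotients, also with $O(m)$ bits.

It remains to find $\Pi_x$ when $k\ge1$. As in Bairstow's method, we apply Newton's iteration to a remainder. For $\deg v<k$ and $\|v\|_1<1$, put

$$\mathcal T(v)=\omega^{-1}\partial_y\Phi(x,\cdot)\bmod(y^k+v).$$

By (15) and (16), $\mathcal T$ is holomorphic and $\mathcal T(v)=-v+O(\eta)$. Hence $D\mathcal T=-\mathrm{Id}+O(\eta)$ and $D^2\mathcal T=O(\eta)$ for $\|v\|_1\le1/2$. The zero $\Pi_x-y^k$ of $\mathcal T$ has norm $O(\eta)$.

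Start Newton's iteration at 0, computing $\mathcal T$ and $D\mathcal T$ to $m$ bits. For small $\eta$, the errors satisfy $\epsilon_{j+1}\le\epsilon_j^2+O(2^{-m})$. So $O(\log m)$ iterations suffice, and each uses $O(1)$ values of $\Phi$.

*(d) Conclusion.* Run (c) simultaneously at $O(b)$ roots of unity $x$. This requires $O(\log b)$ batches of $O(b)$ values of $\Phi$, and costs $\tilde O(b^2)$.

Sampling then approximates the coefficients of $\Psi$ within $2^{-b}$, in the norm $\|\cdot\|_1$, by real polynomials of degree $O(b)$. These polynomials and their first two derivatives are $O(1+b^22^{-b})=O(1)$ on $[-1,1]$. Divide by a constant and apply Lemma 3.4. □

### 3.4 Proof of Theorem 1.1

**Number of steps and tests.** For every square visited, $B(c,8s)$ lies in $B(0,1+2/d)$. On that disc $|W|$ and $|W'|$ are at most $d^{O(1)}$. Cauchy's estimates give $M(S)\le d^{O(1)}$ and $V(S)\le s\,d^{O(1)}$.

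By (7), a split square has $M(S)\ge V(S)\gtrsim2^{-7n}$. Its side is therefore at least $2^{-O(\lambda)}$, so there are $O(\lambda)$ steps. Also, $M(S)$ lies in one of $O(\lambda)$ intervals $[T,2T]$. No square is visited twice, so Lemma 3.1 bounds the number of split squares by $O(d\lambda\log^2d)$. Every visited square is initial or is a quarter of a split square. This proves part 2.

**Bit cost.** Fix an initial square $S_0$. The functions of $t$

$$\frac{P(c_0+20s_0t)}{|P(c_0)|},\qquad\frac{s_0W(c_0+20s_0t)}{|P(c_0)|^2},\qquad\ell(c_0)\sum_{k=0}^d\big(|c_0|^2+100s_0t\big)^k$$

are $O(1)$ for $|t|\le2$. For the first two, this follows from (5). For the third, use $|c_0|^2+200s_0\le1-\ell(c_0)/2+4/d$.

By sampling, approximate them within $2^{-Cb}$ by polynomials of degree $O(b)$. Over all initial squares, this needs $O(db)$ values of $f$, $g$, $f'$, $g'$ and $\sum_{k\le d}X^k$, each to $O(\lambda+b)$ bits. By Proposition 2.1 the cost is $\tilde O(db(\lambda+b))$.

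All further work inside $S_0$ uses these short polynomials, in coordinates relative to $S_0$. On $B(c_0,10s_0)$ we have $|W'|\lesssim|P(c_0)|^2/s_0^2$. By (7), a split square thus has $s/s_0\gtrsim2^{-b}$, so the relative coordinates have $O(b)$ bits.

By Proposition 2.1, any $N$ values of the normalized $W$ or of $\Phi_S$ now cost $\tilde O((b+N)b)$. Sampling gives $M(S)$ and $V(S)$ within $T_0/100$ at cost $\tilde O(b^2)$. The local solver and the evaluation of $F$ at the recorded point have the same cost. The total is

$$\tilde O(d\lambda)+\tilde O\big(db(\lambda+b)\big)+O(d\lambda\log^2d)\cdot\tilde O(b^2)=\tilde O(d\lambda b^2).$$

**Correctness.** For $(f,g)$ or for the reversed pair, some global minimizer $z^*$ lies in the unit disc. By Proposition 2.4 it lies in an initial square, and hence in a square $S$ that is eventually excluded or included.

If $S$ is excluded, Lemma 3.2 applies. If $S$ is included, Theorem 3.3 and Proposition 3.5 apply to $\Phi_S$. In both cases some recorded point has value at most $(1+O(2^{-b}))\mu$. The output point $z$ therefore satisfies the same bound.

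Finally, $|z|\le1+2/d$ in the coordinate in which it was found. We may thus compute the polynomials (3) and their quotients by $X-z$ with Horner's rule, using $O(\lambda+b)$ bits. This costs $\tilde O(d(\lambda+b))$. The rounded quotients, multiplied by $X-z$, have the exact common root $z$ and lie within $2^{-b}\delta$ of the pair (3). We reverse them if necessary. The choice of $b$ now gives parts 1 and 3. □

## 4 Examples

**A circle of minima.** Let $f=(z^d+1)/2$ and $g=(z^d-1)/2$ with $d\ge2$. For $t=|z|^2$,

$$F(z)=\frac{1+t^d}{\sum_{k=0}^d(t^k+t^{d-k})}.$$

Since $1+t^d-t^k-t^{d-k}=(1-t^k)(1-t^{d-k})\ge0$, we have $F\ge1/(d+1)$. Equality holds exactly when $t=1$.

So $A_F$ is the unit circle. No global minimum is regular, and Theorem 1.1 of [6] does not apply. Here $\lambda=O(\log d)$, so Algorithm 2.1 uses $O(d\log^3d)$ tests and $\tilde O(d\log^2(1/\varepsilon))$ bit operations. Since $\delta$ is a 1-Lipschitz function of the pair, the same bounds hold for all pairs of norm at most 1 within $1/(2\sqrt{d+1})$ of this one.

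**A lower bound.** Let $g=(1-z^d)/4$, and let $f\in\mathbf C_d[z]$ have norm at most 1. For $|z|\le1$, let $\omega$ be the nearest $d$-th root of unity. Then $|g(z)|\gtrsim|z-\omega|$ and $|f(z)-f(\omega)|\le d^2|z-\omega|$. The same holds for the reversed pair, so

$$\delta\gtrsim d^{-3}\min_{\omega^d=1}|f(\omega)|. \tag{17}$$

Now take $f=(1-z)/4+2^{-m}$ with $m\ge C\log d$. Evaluation at 1 gives $\delta\le2^{-m}$, and (17) gives $\lambda\asymp m$.

Flip one binary digit of weight $2^{-j}$, with $m/4\le j\le m/2$, in any of the $d+1$ coefficients of $f$. The new polynomial has modulus at least $2^{-j-1}$ at every $d$-th root of unity. By (17), the new distance exceeds $4\cdot2^{-m}$.

A deterministic algorithm that estimates $\delta$ within a factor 2 must therefore read all of these digits, and there are $\gtrsim d\lambda$ of them. For fixed $\varepsilon$, Theorem 1.1 gives such an estimate in $\tilde O(d\lambda)$ bit operations, which is optimal up to logarithmic factors.
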